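# The Cost of Property (P′) in Generalized Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffrion's generalization of Benders decomposition asks that the subproblem be concave and that its Lagrangian be maximized essentially independently of the complicating variables. The precise form of the second demand, Property (P′), is that each multiplier vector have one maximizer serving for all values of those variables. We ask when this can be arranged by rewriting the subproblem in new variables, and how many variables are needed. The rewriting must preserve concavity, the number $m$ of dualized constraints, and the cuts for all multipliers in a given box.

For linear subproblems over a polytope, such a rewriting exists iff there is one of variable factor form. This is always the case when the data are polynomial in the complicating variables and the cuts are concave on a convex set with nonempty interior. By contrast, a rewriting always exists when the dual functions form a compact family of strongly convex $C^3$ functions. If the cuts may be in error by $\epsilon$ and $m$ is fixed, the worst-case number of variables has exact order $\epsilon^{-m}$ for uniformly Lipschitz dual functions. It has exact order $\epsilon^{-m/2}$ when their gradients are uniformly Lipschitz, and $\epsilon^{-m/4}$ when they are also uniformly strongly convex. The lower bounds hold for all concave formulations. The upper bounds are existence results.

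## 1. Introduction

We consider the problem

$$\underset{x,y}{\text{maximize}}\ f(x,y)\ \text{ subject to }\ G(x,y)\ge 0,\quad x\in X,\quad y\in Y, \tag{1}$$

where $G$ has $m$ components, $X$ is convex, and $f$ and $G$ are concave in $x$ for each $y$. Geoffrion (Ref. 1), extending Benders (Ref. 2), attacks (1) with a master problem in $y$. A multiplier vector $u\ge0$ contributes the cut $y_0\le L^*(y;u)$, where

$$L^*(y;u)=g_y(u)=\sup_{x\in X}\{f(x,y)+u\cdot G(x,y)\}. \tag{2}$$

We write $g_y(u)$ when this quantity is viewed as the dual function of the subproblem at $y$.

The cut must be available as a function of $y$, a requirement that Geoffrion calls Property (P). Its precise version, Property (P′) (Ref. 1, Section 4.2), asks that the supremum in (2) be attained at a point $x_u$ that does not depend on $y$. The cut is then obtained by substitution. The standard examples are linearly separable problems and the variable factor programs of Wilson (Ref. 3). Later work showed that common implementations can stop at points that are not even locally optimal when the hypotheses of the method fail (Refs. 4 and 5), and developed algorithms that dispense with the property (Ref. 6).

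Property (P′) belongs to a formulation, not to the cuts. A variable factor program has it when written in terms of factor usage per unit of activity, and generally loses it when written in terms of total usage. Can a problem that lacks the property be rewritten so as to acquire it? To our knowledge, this question has not been studied.

Under the hypotheses of Theorem 2.5 of Ref. 1, no feasibility cuts arise and the multipliers are bounded. After scaling the constraints, we therefore confine $u$ to $U=[0,1]^m$. We assume that every $g_y$ is finite on $U$.

For $\epsilon\ge0$, an *$\epsilon$-formulation with $N$ variables* consists of a convex set $\tilde X\subseteq R^N$, finite functions $\tilde f$ and $\tilde G=(\tilde G_1,\dots,\tilde G_m)$ on $\tilde X\times Y$ that are concave in $x$, and points $x_u\in\tilde X$, such that for all $y\in Y$ and $u\in U$,

$$\tilde f(x,y)+u\cdot\tilde G(x,y)\le g_y(u),\qquad\text{all } x\in\tilde X, \tag{3-1}$$

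$$\tilde f(x_u,y)+u\cdot\tilde G(x_u,y)\ge g_y(u)-\epsilon. \tag{3-2}$$

Thus, a $0$-formulation has the same cuts as (1) and has Property (P′) on $U$. Let $N(\epsilon)\le\infty$ be the least possible $N$, and let $N_A(\epsilon)$ be the least $N$ when $\tilde G$ must be affine in $x$. Were concavity not required, one could take $x_u=u$ and use $m$ variables. The difficulty is to satisfy both of Geoffrion's hypotheses at once.

The answer has three parts.

(a) For linear subproblems, $N(0)$ is finite only if the problem is a variable factor program in disguise.

(b) For compact families of smooth nondegenerate subproblems, $N(0)$ is always finite, although $N_A(0)$ may be infinite.

(c) The cost of approximation is given by Table 1, in which every order is exact.

**Table 1.** Worst-case orders as $\epsilon\to0$, for fixed $m$.

| Assumption on $g_y$, uniform in $y$ | $N(\epsilon)$ | $N_A(\epsilon)$ |
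|---|---|---|
| Lipschitz | $\epsilon^{-m}$ | $\epsilon^{-m}$ |
| Lipschitz gradient | $\epsilon^{-m/2}$ | $\epsilon^{-m/2}$ |
| Strongly convex, Lipschitz gradient | $\epsilon^{-m/4}$ | $\epsilon^{-m/2}$ |
| Strongly convex, Hessian Hölder with exponent $\beta-1\in(0,1)$ | $\epsilon^{-m(2-\beta)/(4\beta)}$ | $\epsilon^{-m/(2\beta)}$ |
| Strongly convex, Lipschitz Hessian | $\log(1/\epsilon)$ | $\epsilon^{-m/4}$ |

The nearest relatives of our approach lie outside decomposition. The criterion of Section 2 plays the part of the factorization theorems for lifts of convex sets (Refs. 7 and 8). The dimension count of Section 3.1 resembles the use of flats to bound the dimension of convex surrogate losses (Refs. 9 and 10).

Section 2 reduces the question to one about function spaces. Sections 3 and 4 treat linear and nondegenerate subproblems, and Section 5 discusses the scope of the results. Quoted theorems are collected in an appendix. Throughout, $|\cdot|$ is the Euclidean norm, $d_+=\max(d,0)$, and $Q=[1/2,3/4]^m$.

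## 2. Characterization of the Number of Variables

The idea is to regard the coordinates of $x_t$ as functions of the multiplier $t$. These functions must be able to approximate a gradient of every $g_y$ from above. Given maps $\zeta_y:U\to R^m$, put

$$E_y(w,t)=g_y(w)-g_y(t)-\zeta_y(t)\cdot(w-t)+\epsilon,\qquad w,t\in U. \tag{4}$$

**Theorem 2.1.** (*Criterion*). We have $N(\epsilon)\le N$ iff there exist maps $\zeta_y$ and a linear space $\Phi$ of real functions on $U$, containing the constants and of dimension at most $N+1$, with the following property. For every $y\in Y$ and $w\in U$, some $p\in\Phi^m$ satisfies

$$p(t)\ge\zeta_y(t),\qquad w\cdot\big(p(t)-\zeta_y(t)\big)\le E_y(w,t),\qquad\text{all } t\in U. \tag{5}$$

We have $N_A(\epsilon)\le N$ iff the same holds with $p=\zeta_y$ for every $w$.

**Proof.** Given an $\epsilon$-formulation, let $\Phi$ be spanned by the constants and the coordinates of $t\mapsto x_t$, and put $\zeta_y(t)=\tilde G(x_t,y)$. Fix $y$ and $w$. We replace the components $\tilde G_i(\cdot,y)$, one at a time, by affine majorants $\hat p_i$, while preserving (3-1) for $u=w$.

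If $w_i=0$, any affine majorant will do. If $w_i>0$, the current inequality bounds $\tilde G_i$ above by a convex function, and Theorem 6.1 inserts an affine function between the two. If $\tilde G$ is already affine, no replacement is made. At the end, (3-2) gives

$$w\cdot\hat p(x_t)\le g_y(w)-\tilde f(x_t,y)\le g_y(w)-g_y(t)+t\cdot\zeta_y(t)+\epsilon .$$

Hence, $p(t)=\hat p(x_t)$ satisfies (5).

Conversely, let $1,\phi_1,\dots,\phi_N$ span $\Phi$. Put $x_t=(\phi_1(t),\dots,\phi_N(t))$, and let $\tilde X$ be the convex hull of these points. Write the $p$ belonging to $(y,w)$ as $\hat p^{\,y,w}(x_t)$, with $\hat p^{\,y,w}$ affine. Define

$$\tilde G_i(x,y)=\inf_{w\in U}\hat p_i^{\,y,w}(x),\qquad \tilde f(x,y)=\inf_{w\in U}\{g_y(w)-w\cdot\hat p^{\,y,w}(x)\}.$$

These functions are concave in $x$, and (3-1) follows by taking $w=u$ in each infimum. By (5),

$$\tilde G(x_t,y)\ge\zeta_y(t),\qquad \tilde f(x_t,y)\ge g_y(t)-t\cdot\zeta_y(t)-\epsilon .$$

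This proves (3-2) and, by concavity, finiteness on $\tilde X$. If $p$ does not depend on $w$, then $\tilde G$ is affine. ∎

Two consequences of (5) will be used repeatedly:

$$E_y(u,t)\ge0,\qquad\text{all } u,t\in U, \tag{6}$$

$$|p(t)-\zeta_y(t)|\le 2E_y(w,t),\qquad\text{all } t\in U,\ \text{ if } w\in Q. \tag{7}$$

The first says that $\zeta_y(t)$ is an $\epsilon$-subgradient. The second holds because every $w_i\ge1/2$.

**Remark 2.1.** Adding functions of $y$ alone to $f$ and $G$ does not change $N(\epsilon)$. The examples below may therefore be given any right-hand sides.

## 3. Linear Subproblems

**3.1. Exact Formulations.** If $X$ is a polytope and $f$ and $G$ are affine in $x$, then each $g_y$ is a maximum of finitely many affine functions. The nonempty interiors of the subsets of $U$ on which these functions attain the maximum will be called the *cells* of $y$.

**Theorem 3.1.** (*Linear Subproblems*). Assume that each $g_y$ is a maximum of finitely many affine functions on $U$. The following are equivalent.

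(a) $N(0)<\infty$.

(b) $U$ is a union of finitely many $m$-dimensional polytopes on each of which every $g_y$ is affine.

(c) There is a $0$-formulation of the variable factor form

$$\tilde f=\sum_{i=1}^n\alpha_i(y)f_i(x^i),\qquad \tilde G=c(y)-\sum_{i=1}^n\alpha_i(y)x^i,\qquad x^i\in X_i,$$

where $\alpha_i(y)\ge0$, the $X_i\subseteq R^m_+$ are polytopes, and the $f_i$ are concave and piecewise linear.

(d) There is a finite set $T\subseteq U$ that contains a minimizer of $g_y(u)+u\cdot c$ over $U$, for every $y\in Y$ and $c\in R^m$.

Condition (d) is the feature that makes Benders' original method finite: one finite list of cuts suffices for every right-hand side.

**Proof.** Assume (a), and take $\Phi$ and $\zeta_y$ from Theorem 2.1. Let $C$ be a cell of $y$, on which $g_y$ equals $\ell(u)=a_0+a\cdot u$. Choose $w\in C$ and the corresponding $p$. For $t\in C$, (6) gives $\zeta_y(t)=a$, so that $E_y(w,t)=0$. Since $w>0$, (5) gives $p=a$ on $C$.

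Let $t$ lie in another cell of $y$, with affine function $\ell'(u)=a_0'+a'\cdot u$. We claim that $p(t)\ne a$. Otherwise, (5) reads

$$a\ge a',\qquad w\cdot(a-a')\le\ell(w)-\ell'(w).$$

The second inequality says that $a_0\ge a_0'$. Hence, $\ell\ge\ell'$ on $U$. But $\ell(t)\le g_y(t)=\ell'(t)$ at the interior point $t$, so $\ell=\ell'$, a contradiction.

For a nonempty set $S\subseteq U$, let $\rho(S)$ be the dimension of the restriction of $\Phi$ to $S$. If $S$ meets $C$ and also another cell of $y$, then some component of $p-a$ vanishes on $S\cap C$ but not on $S$. Therefore,

$$\rho(S\cap C)<\rho(S). \tag{8}$$

Start with the interior of $U$. Whenever a current set meets two cells of the same $y$, replace it by its nonempty intersections with the cells of that $y$. Each replacement produces finitely many sets. By (8), no set has more than $N(0)$ ancestors, so the process ends. The closures of the final sets are polytopes covering $U$, and every $g_y$ is affine on each of them. This proves (b).

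Assume (b), with polytopes $S_1,\dots,S_k$. The convex functions that are affine on every $S_j$ correspond to the tuples of affine functions $(\ell_1,\dots,\ell_k)$ such that $\ell_j\ge\ell_i$ at each vertex of $S_j$, for all $i,j$. They form a polyhedral cone; compare the type cones of McMullen (Ref. 11). By Theorem 6.2, this cone has finitely many generators $h_i$, so that $g_y=\sum_i\alpha_i(y)h_i$ with $\alpha_i(y)\ge0$.

Write $h_i(u)=\max_j(b_{ij}+a_{ij}\cdot u)$, and choose $c_i\ge a_{ij}$ for all $j$. Let $X_i$ be the convex hull of the points $c_i-a_{ij}$. Let $f_i$ be the least concave function on $X_i$ with $f_i(c_i-a_{ij})\ge b_{ij}$ for all $j$. Then

$$h_i(u)=u\cdot c_i+\max_{x^i\in X_i}\{f_i(x^i)-u\cdot x^i\}.$$

The maximizers do not involve $y$, so (c) holds with $c(y)=\sum_i\alpha_i(y)c_i$. Clearly, (c) implies (a).

Finally, (b) implies (d), with $T$ the set of all vertices of the $S_j$. Conversely, a vertex of the closure of a cell of $y$ lies under a vertex of the epigraph of $g_y$ over $U$. It is therefore the unique minimizer of $g_y(u)+u\cdot c$ for some $c$. Under (d), all such vertices belong to $T$, so only finitely many cells occur. Their facet hyperplanes cut $U$ into polytopes as in (b). ∎

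Geoffrion observed that a variable factor program has concave cuts, although it is not itself a concave program. The next result is a converse.

**Corollary 3.1.** (*Concave Master Problems*). Assume that $X$ is a polytope and that $f$ and $G$ are affine in $x$, with coefficients polynomial in $y$. Assume further that $Y$ is convex with nonempty interior, and that $L^*(\cdot\,;u)$ is concave on $Y$ for each $u\in U$. Then (a)–(d) hold.

**Proof.** Write $\bar w=(1,w)$, and let $F_v(y)=(f,G)(v,y)$ for each vertex $v$ of $X$. Let $y$ be interior to $Y$. Suppose that the closures of two cells of $y$, belonging to vertices $v$ and $v'$, meet in an $(m-1)$-dimensional wall. Put $\Delta=F_v-F_{v'}$. The wall lies in the hyperplane $\bar w\cdot\Delta(y)=0$.

For $w$ in the wall, both $\bar w\cdot F_v$ and $\bar w\cdot F_{v'}$ lie below the concave function $L^*(\cdot\,;w)$ and touch it at $y$. Their gradients at $y$ must equal any supergradient of that function. Thus, $\bar w\cdot\partial_k\Delta(y)=0$ for every $k$. These vectors $\bar w$ span the orthogonal complement of $\Delta(y)$, so every $\partial_k\Delta(y)$ is parallel to $\Delta(y)$.

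It follows that $y$ belongs to the semialgebraic set on which $\Delta\neq0$ and the derivative of $\Delta/|\Delta|$ vanishes. By Theorem 6.3, $\Delta/|\Delta|$ takes only finitely many values on that set. There are finitely many pairs $(v,v')$, so finitely many hyperplanes contain all the walls. This gives (b) for interior $y$, and continuity extends it to all of $Y$. ∎

**Remark 3.1.** Take $m=1$, $X=[0,1]$, $f=-\tau(y)x$, and $G=x$, where $\tau$ takes $k$ distinct values $\tau_j\in(0,1)$. Applying (8) to the nested intervals $(0,\tau_j)$ and $(0,1)$ gives $N(0)\ge k$. The $k$ step functions with jumps at the $\tau_j$ give equality. With $y\in\{0,1\}^n$ and $\tau=2^{-n-1}+\sum_i2^{-i}y_i$, a subproblem in one variable thus needs exactly $2^n$ variables to acquire Property (P′).

**3.2. Approximate Formulations.** A small error in the cuts does not remove the obstruction. The worst case already occurs for a single column whose entries are the complicating variables:

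$$X=[0,1],\qquad f=-bx,\qquad G=\theta x,\qquad y=(\theta,b),\quad|\theta|\le1,\quad|b|\le\sqrt m. \tag{9}$$

Here, $g_y(u)=(\theta\cdot u-b)_+$.

**Theorem 3.2.** (*Cost without Strong Convexity*).

(i) If the $g_y$ have a common Lipschitz constant, then $N_A(\epsilon)=O(\epsilon^{-m})$. If their gradients do, then $N_A(\epsilon)=O(\epsilon^{-m/2})$.

(ii) For problem (9) and every $\epsilon>0$,

$$N(\epsilon)+1\ge\tfrac12\,(8000\,m^2\epsilon)^{-m}.$$

(iii) There is a problem with $1$-Lipschitz gradients $\nabla g_y$ for which $N(\epsilon)=\Omega(\epsilon^{-m/2})$.

The proof of (ii) adapts the Fourier method used for half-spaces in discrepancy theory (Ref. 12).

**Proof.** For (i), divide $U$ into cubes of side $\eta$, and let $\Phi$ consist of the functions constant on each cube. On a cube with center $c$, let $\zeta_y$ be a subgradient of $g_y$ at $c$. For $t$ in that cube,

$$E_y(w,t)\ge\epsilon-[g_y(t)-g_y(c)-\zeta_y(t)\cdot(t-c)].$$

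The bracket is $O(\eta)$ in the first case and $O(\eta^2)$ in the second. Choose $\eta$ so that it is at most $\epsilon$, and take $p=\zeta_y$.

For (ii), we may assume that $\epsilon\le1/(4m)$, since otherwise the bound is trivial. Take $\Phi$ from Theorem 2.1, with $N=N(\epsilon)$. We first show that $\Phi$ approximates the indicator $\chi_{\theta,b}$ of the half-space $\theta\cdot t>b$.

Let $|\theta|=1$, and suppose that the hyperplane $\theta\cdot u=b$ contains a point $w\in Q$. For $t\in Q$, write

$$d=\theta\cdot t-b,\qquad\chi=\chi_{\theta,b}(t),\qquad\zeta_y(t)=\nu\theta+\zeta',\qquad\zeta'\perp\theta .$$

Apply (6) at $u=t+e/4$, for unit vectors $e\perp\theta$ and for $e=\pm\theta$. This gives $|\zeta'|\le4\epsilon$ and $-4\epsilon\le\nu\le1+4\epsilon$. Now,

$$E_y(w,t)=(\nu-\chi)d+\zeta'\cdot(t-w)+\epsilon,\qquad |d|\le|t-w|\le\sqrt m/4,$$

and $(\nu-\chi)d\le4\epsilon|d|$. Hence, $E_y(w,t)\le3\sqrt m\,\epsilon$. Together with $E_y(w,t)\ge0$, these relations also give $|\nu-\chi|\,|d|\le2\sqrt m\,\epsilon$. Since $|\nu-\chi|\le2$, (7) yields

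$$|\theta\cdot p(t)-\chi_{\theta,b}(t)|\le6\sqrt m\,\epsilon+2\min\{1,\sqrt m\,\epsilon/|d|\}. \tag{10}$$

The relevant values of $b$ form an interval of length at most $\sqrt m/4$. For fixed $t$, the square of the right side of (10) has integral over this interval at most

$$18m^{3/2}\epsilon^2+32\sqrt m\,\epsilon\le50\sqrt m\,\epsilon .$$

Put $K=(200\pi m^{3/2}\epsilon)^{-1}$, and choose an integer $n\ge K/(4\pi)$. Let $\Gamma\subset Q$ be a cubic grid with spacing $1/(4n)$ and $M=n^m$ points. In $\mathbb C^\Gamma$, let $P$ be the orthogonal projection onto the complex span of the restrictions of $\Phi$, and let $\Pi=I-P$. Since $\Pi$ annihilates constants, $\Pi\chi_{\theta,b}=0$ for $b$ outside the interval above. By (10),

$$\int\|\Pi\chi_{\theta,b}\|^2\,db\le50\sqrt m\,\epsilon M .$$

Let $e_\xi(t)=\exp(i\xi\cdot t)$. Integrating from any $b_0$ below that interval, we have

$$\int_{b_0}^\infty\chi_{\theta,b}(t)e^{i\kappa b}\,db=\frac{e_{\kappa\theta}(t)-e^{i\kappa b_0}}{i\kappa}.$$

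Thus, the Fourier transform of $b\mapsto\Pi\chi_{\theta,b}$ is $\Pi e_{\kappa\theta}/(i\kappa)$. Plancherel's theorem gives

$$\int\kappa^{-2}\|\Pi e_{\kappa\theta}\|^2\,d\kappa\le100\pi\sqrt m\,\epsilon M .$$

Let $\omega$ be the volume of the unit ball. Using polar coordinates and $\kappa^{m-1}\le K^{m+1}\kappa^{-2}$ for $0<\kappa\le K$, we obtain

$$\int_{|\xi|\le K}\|\Pi e_\xi\|^2\,d\xi\le m\omega K^{m+1}\cdot100\pi\sqrt m\,\epsilon M=\tfrac12\omega K^mM .$$

On the other hand, apply Parseval's identity on $[-4\pi n,4\pi n]^m$ to each member of an orthonormal basis of the range of $P$. This gives

$$\int_{|\xi|\le K}\|Pe_\xi\|^2\,d\xi\le(8\pi)^mM(N+1).$$

The two integrals add up to $\omega K^mM$. Hence, $(8\pi)^m(N+1)\ge\frac12\omega K^m$. Assertion (ii) follows from $\omega\ge(2/\sqrt m)^m$ and $800\pi^2<8000$.

For (iii), add a complicating variable $\eta\in[0,1]$ to (9), and take

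$$f=-\eta bx-\eta^2x^2/2,\qquad G=\eta\theta x .$$

The gradient of the dual function is $\theta\min\{\eta,(\theta\cdot u-b)_+\}$, which is $1$-Lipschitz. The dual function itself lies below $\eta(\theta\cdot u-b)_+$, by at most $\eta^2/2$. Given an $\epsilon$-formulation with $\epsilon\le1$, fix $\eta=\sqrt\epsilon$ and divide $\tilde f$ and $\tilde G$ by $\eta$. The result is a $\frac32\sqrt\epsilon$-formulation of (9), and (ii) applies. ∎

## 4. Nondegenerate Subproblems

Throughout this section, the $g_y$ are differentiable and strongly convex on $U$, with a common modulus $\sigma>0$. The quantity $E_y(w,t)$ then grows quadratically in $|w-t|$. A formulation that is not affine can exploit this, since $p$ need be accurate only near $w$. Put $\gamma=\sigma/(8m)$.

**Lemma 4.1.** Let $\Phi$ contain the affine functions and $|t|^2$, and let $|\zeta_y-\nabla g_y|^2\le\sigma\epsilon$ on $U$. Assume that, for every $y$ and $w$, some $q\in\Phi^m$ satisfies

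$$|q_i(t)-\zeta_{y,i}(t)|\le\gamma|t-w|^2,\qquad\text{all } t\in U,\quad i=1,\dots,m. \tag{11}$$

Then $N(\epsilon)\le\dim\Phi-1$.

**Proof.** With $r=|t-w|$,

$$E_y(w,t)\ge\tfrac12\sigma r^2-\sqrt{\sigma\epsilon}\,r+\epsilon\ge\tfrac14\sigma r^2. \tag{12}$$

Put $p_i(t)=q_i(t)+\gamma|t-w|^2$. Then $p\in\Phi^m$ and $0\le p_i-\zeta_{y,i}\le2\gamma r^2$. Hence, $w\cdot(p-\zeta_y)\le2m\gamma r^2=\sigma r^2/4$, and (5) holds. ∎

**4.1. Exact Formulations.** Three continuous derivatives suffice to obtain Property (P′) without error.

**Theorem 4.1.** (*Smooth Subproblems*). Assume that $Y$ is compact. Assume further that the derivatives of $g_y(u)$ in $u$, up to the third order, are continuous on $Y\times U$, and that the Hessians are positive definite. Then $N(0)<\infty$.

**Proof.** Compactness gives a common modulus $\sigma$. The maps $\zeta_y=\nabla g_y$ form a compact subset of $C^2(U)^m$, in which polynomials are dense. Hence, there are a degree $D\ge2$ and polynomial maps $s_y$ of degree at most $D$ such that each component of $\zeta_y-s_y$ has Hessian of norm at most $2\gamma$ on $U$.

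Let $\Phi$ be the space of polynomials of degree at most $D$. Let $q$ be the sum of $s_y$ and the first-order Taylor polynomial of $\zeta_y-s_y$ at $w$. Then (11) holds, and Lemma 4.1 applies with $\epsilon=0$. ∎

**Remark 4.1.** By the implicit function theorem, the hypotheses on $g_y$ hold under the usual nondegeneracy conditions. These are that $f$ and $G$ have three jointly continuous derivatives in $x$, and that, for each $(y,u)$, the Lagrangian have an interior maximizer at which its Hessian is negative definite and the gradients of the $G_i$ are independent.

For example, take $m=1$, $X=R$, $Y=[0,1]$, $f=-x^2/2$, and $G=x-yx^2/2$. The maximizer $u/(1+uy)$ depends on $y$, and $g_y(u)=u^2/[2(1+uy)]$. Theorem 4.1 gives $N(0)<\infty$. The derivatives $g_y'$ have distinct poles and span an infinite-dimensional space, so $N_A(0)=\infty$. In particular, this problem has no variable factor formulation.

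**4.2. Approximate Formulations.** We say that the gradients have *order* $\beta=1$ if they have a common Lipschitz constant $B$. They have order $\beta\in(1,2]$ if the Hessians are Hölder with exponent $\beta-1$ and a common constant $B$.

**Theorem 4.2.** (*Cost with Strong Convexity*). Assume that the $g_y$ are strongly convex with modulus $\sigma$ and have gradients of order $\beta\in[1,2]$. Then $N_A(\epsilon)=O(\epsilon^{-m/(2\beta)})$, and

$$N(\epsilon)=\begin{cases}O\big(\epsilon^{-m(2-\beta)/(4\beta)}\big),&\beta<2,\\[2pt] O(\log(1/\epsilon)),&\beta=2,\end{cases}$$

with constants depending only on $m,\beta,\sigma,B$. For every $m$ and $\beta$, each of these orders is attained by some problem satisfying the hypotheses.

The saving of $N$ over $N_A$ comes from using the same variables periodically in different parts of $U$.

**Proof of the Upper Bounds.** For $j\ge0$, partition $U$ into nested dyadic cubes of side $2^{-j}$, indexed by integer vectors. Fix $y$. On each cube of level $j$, let $\zeta^j$ be the Taylor polynomial of $\nabla g_y$ at the center, of degree $0$ if $\beta=1$ and degree $1$ otherwise. With $A=mB$, we have on each closed cube

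$$|\nabla g_y-\zeta^j|\le A2^{-j\beta},\qquad|\zeta^j-\zeta^{j-1}|\le5A2^{-j\beta}\quad(j\ge1).$$

Let $J\ge0$ be the least integer with $A^22^{-2J\beta}\le\sigma\epsilon$, and put $\zeta_y=\zeta^J$. Then $2^J=O(\epsilon^{-1/(2\beta)})$. By (12), the space of functions affine on each cube of level $J$ satisfies Theorem 2.1 with $p=\zeta_y$. This proves the bound on $N_A$.

For the bound on $N$, put

$$r_j^2=(20A/\gamma)\,2^{-j\beta},\qquad k_j=2\lceil2^jr_j\rceil+1 .$$

Let $\Phi_j$ consist of the functions that, on each cube of level $j$, are affine in the displacement from its center, with coefficients depending only on the index of the cube modulo $k_j$. Then $\dim\Phi_j\le(m+1)k_j^m$.

Given $w$, the cubes of level $j$ that contain points within distance $r_j$ of $w$ have distinct indices modulo $k_j$. Define $q^j\in\Phi_j^m$ to equal $\zeta^j-\zeta^{j-1}$ on these cubes, and to vanish on all unrepresented residue classes. The difference between $q^j$ and $\zeta^j-\zeta^{j-1}$ is zero when $|t-w|\le r_j$. Everywhere, its norm is at most $10A2^{-j\beta}=\gamma r_j^2/2$.

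Put $q=\zeta^0+q^1+\dots+q^J$. Since $r_{j+1}^2\le r_j^2/2$,

$$|q(t)-\zeta_y(t)|\le\sum_{j:\ r_j<|t-w|}\gamma r_j^2/2\le\gamma|t-w|^2 .$$

Apply Lemma 4.1 to the span of $\Phi_1,\dots,\Phi_J$, the affine functions, and $|t|^2$. As $k_j=O(2^{j(2-\beta)/2})$, this space has dimension $O(2^{Jm(2-\beta)/2})$ if $\beta<2$, and $O(J+1)$ if $\beta=2$. ∎

**Proof of the Lower Bounds.** Any family of strongly convex functions $g_y$ on $R^m$ arises from (1): take $X=R^m$ and $G=x$, and let $-f(\cdot,y)$ be the conjugate of $g_y$. Our families have Hessians between $\frac12I$ and $\frac32I$.

Let $\epsilon\le1/256$ and $w=(\frac12,\dots,\frac12)$, and take $\Phi$, $\zeta_y$, and $p$ from Theorem 2.1. For $t\in Q$, apply (6) at $u=t+\sqrt\epsilon\,e$, for unit vectors $e$. This gives $|\zeta_y(t)-\nabla g_y(t)|\le2\sqrt\epsilon$. Hence, $E_y(w,t)\le2|t-w|^2+2\epsilon$, and (7) yields

$$|p(t)-\nabla g_y(t)|\le4|t-w|^2+3\sqrt\epsilon,\qquad t\in Q. \tag{13}$$

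Let $\Phi'$ be the span of $\Phi$ and the $m$ coordinate functions.

First, we use orthogonal sinusoids, as in Barron (Ref. 13). Take $y=(\xi,\varphi)$ with $|\xi|\ge1$ and $\varphi\in[0,2\pi]$, and let

$$g_y(u)=\tfrac12|u|^2+\tfrac12|\xi|^{-\beta-1}\sin(\xi\cdot u+\varphi).$$

These gradients have order $\beta$. Put $\delta=\epsilon^{1/4}$. On the cube $w+[0,\delta]^m$, the right side of (13) is at most $7m\sqrt\epsilon$. Taking components along $\xi$, we find that $\cos(\xi\cdot t+\varphi)$ is uniformly within $14m|\xi|^\beta\sqrt\epsilon$ of $\Phi'$ on this cube. Therefore, $e_\xi$ is uniformly within $1/2$ of the complex span of $\Phi'$ whenever $\xi=0$ or

$$1\le|\xi|\le K=(56m\sqrt\epsilon)^{-1/\beta}.$$

Let $n=\lfloor K\delta/(2\pi\sqrt m)\rfloor$. The $n^m$ functions $e_\xi$ with $\xi\in(2\pi/\delta)\{0,\dots,n-1\}^m$ satisfy this condition. They are orthogonal on the grid $w+(\delta/n)\{0,\dots,n-1\}^m$. Each retains at least $3/4$ of its squared norm when projected onto the span of $\Phi'$. Taking the trace of the projection gives $\dim\Phi'\ge\frac34n^m$.

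For $\beta<2$, $n$ has order $\epsilon^{-(2-\beta)/(4\beta)}$, which is the required bound on $N$. For $N_A$, we have $p=\zeta_y$, so the first term on the right of (13) may be dropped. The same argument with $\delta=1/4$ then gives $N_A(\epsilon)=\Omega(\epsilon^{-m/(2\beta)})$ for all $\beta\in[1,2]$.

It remains to bound $N$ when $\beta=2$. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi'(0)=1$. Put $\lambda_j=4^{-j}$. For a sequence $y$ of signs $y_j=\pm1$, let

$$g_y(u)=\tfrac12|u|^2+20\sum_{j\ge j_0}y_j\lambda_j^3\,\psi\!\left(\frac{u_1-\frac12-2\lambda_j}{\lambda_j}\right).$$

The summands have disjoint supports and uniformly bounded third derivatives, so the Hessians have a common Lipschitz constant. Fix $j_0\ge2$ so large that they lie between $\frac12I$ and $\frac32I$.

At the point $t^j=w+(2\lambda_j,0,\dots,0)$, we have $\partial_1g_y(t^j)-t^j_1=20y_j\lambda_j^2$. If $\lambda_j^2\ge\sqrt\epsilon$, the error in (13) is at most $19\lambda_j^2$, so $p_1(t^j)-t^j_1$ has sign $y_j$. Thus, $\Phi'$ realizes every pattern of strict signs on $\Omega(\log(1/\epsilon))$ points. No nonzero vector can then be orthogonal to its restriction to those points, so $\dim\Phi'$ is at least their number. ∎

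The last example has $N(0)=\infty$. Hence, the continuity of the third derivatives in Theorem 4.1 cannot be weakened to a uniform Lipschitz condition on the Hessians.

## 5. Discussion

**5.1. Quadratic Subproblems.** Corollary 3.1 does not extend to quadratic objectives, even jointly concave ones. Take

$$m=1,\qquad X=[0,\infty),\qquad Y=[1/2,3/4],\qquad f=-(x+y)^2/2,\qquad G=x .$$

Then $g_y'(t)=(t-y)_+$. With $\epsilon=0$ and $w=y$, (6) and (7) provide $p_y\in\Phi$ such that

$$|p_y(t)-(t-y)_+|\le(t-y)^2,\qquad 0<t<1 .$$

Fix $k$, and take $t_i=\frac12+i\delta$ for $1\le i\le k$ and $y_j=\frac12+j\delta$ for $0\le j<k$. As $\delta\to0$, the matrix with entries $p_{y_j}(t_i)/\delta$ tends to the nonsingular triangular matrix with entries $(i-j)_+$. Thus, $\dim\Phi\ge k$ for every $k$, and $N(0)=\infty$. As in the linear case, the obstruction is a change of active constraints whose location in multiplier space moves with $y$.

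**5.2. Scope of the Results.** The upper bounds are existence theorems. The formulations are built from the dual functions, and we do not claim that they are cheap to write down or to solve. They concern only optimality cuts with multipliers in $U$.

The lower bounds apply a fortiori when Property (P′) is demanded for all multipliers and for feasibility cuts as well. They place no restriction on the shape of $\tilde X$ or on the dependence of the new functions on $y$. They do not, however, rule out the informal Property (P): problem (9) has cuts in closed form. Nor do they cover reformulations that dualize additional constraints, such as those that copy $y$ or linearize products with binary variables, since these change the family of cuts. For problems such as (9), the bounds show that a small concave formulation with Property (P′) requires a change of that family.

## 6. Appendix: Results Quoted from Convex Analysis and Real Geometry

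Besides Plancherel's theorem and the density of polynomials in $C^2(U)$, the proofs use the following results.

**Theorem 6.1.** Let $\phi$ be concave and $\psi$ convex, both finite on a nonempty convex subset of $R^N$. Then $\phi$ has an affine majorant. If $\phi\le\psi$, some affine function lies between them (Ref. 14, Theorems 23.4 and 31.1).

**Theorem 6.2.** A cone in a finite-dimensional space defined by finitely many homogeneous linear inequalities is the set of nonnegative combinations of finitely many of its elements (Ref. 14, Theorem 19.1).

**Theorem 6.3.** Every semialgebraic set is a finite union of connected smooth submanifolds (Ref. 15, Section 2.9).
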